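# How Large Must a Sensor Group Be? Optimal Interaction Orders for Laplacian Imputation under Random Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of hypergraph Laplacians (MoHL) attach to each sensor a small group of its most correlated sensors, and this group must serve whichever sensors happen to report. We ask how much of the Bayes-optimal imputation a fixed group can contain. Suppose that sensors fail in independent units of size at most $b$, each reporting with probability $\pi$. For every Gaussian model with Laplacian precision, we construct nested groups whose first $k$ members lose on average at most a fraction $16b/(\pi k)$ of the optimal precision. The bound does not depend on the size, degrees or weights of the network, and it is optimal up to a constant in all three parameters. Correlation ranking cannot attain it. When a single sensor is missing, correlation groups retain exactly one half of the precision in the worst case at every order $S$, whereas the best groups retain exactly $1-1/S$. Groups with the optimal rate can be learned from $O(k^2\log N)$ joint observations of each pair among $N$ sensors.

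## 1 Introduction

When a sensor stays silent for a long time, its readings must be inferred from other sensors. Some of those are silent too, and the set that reports changes from one time step to the next. The optimal estimate adapts to this set and may draw on the entire network.

Wu et al. (2026) organize this dependence into groups. Their method, MoHL, ranks the other sensors by correlation with an anchor and takes the first $S-1$ as its order-$S$ group. On traffic data, they find that gains largely level off by order four. Their theory shows that the estimator is Bayes-optimal when the groups and weights are the true ones. It does not say whether small groups can capture an arbitrary Laplacian model, or whether correlation finds them.

Neither is obvious. A sensor may have thousands of neighbors. Even in a sparse network, a missing neighbor passes its weight to its own neighbors, so the relevant sensors depend on the mask. A fixed group must hold substitutes for most masks at once.

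We show that small groups nevertheless suffice in every network. We call our construction **harmonic groups**. To add a member, it simulates a mask at half the true observation rate and draws one sensor with probability equal to its imputation weight.

**Contributions.** **(1) The optimal order.** The worst-case loss of the best groups is of order $\min\{1,b/(\pi k)\}$, and nested groups attain this rate for all $k$ at once (Theorem 1). **(2) Learning from pairs.** Pairwise observations suffice to find such groups and their weights, without sparsity or conditioning assumptions (Theorem 2). **(3) The limit of correlation ranking.** With a single missing sensor, the most correlated sensor already retains half of the optimal precision on average, and no number of further members improves this guarantee. The worst-case loss stays bounded away from zero at every observation rate (Theorem 3).

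## 2 Related Work

**Screening and neighbor selection.** The screening effect says that nearby observations nearly determine the optimal predictor (Stein, 2011). Quantitative versions use geometry and regularity of the covariance (Schäfer et al., 2021). Kang and Katzfuss (2023) choose neighbors by correlation, and Huan et al. (2025) choose them greedily because nearest neighbors can be redundant. In these works the observed locations are known when the neighbors are chosen. Our groups are chosen before the mask, and our networks need no geometry.

**Laplacian Gaussian models.** Kelner et al. (2020) use electrical arguments to analyze greedy regression in attractive Gaussian models. Their bounds depend on the degree, which can become arbitrarily large once missing sensors are marginalized out. The closest degree-free guarantee comes from spectral sparsification (Batson et al., 2012), applied to these models by Echave-Sustaeta Rodríguez et al. (2026). With a single missing sensor, a sparsifier gives groups of average size $O(k)$ and loss $O(1/k)$. Under further failures, its imputation passes through missing sensors and leaves the group. We obtain the exact constant in the first setting and, to our knowledge, the first bound valid for every network in the second. Our learning result uses the estimator and divergence bound of Pavez (2022).

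**Sampling and nearest neighbors.** We use Maurey's sampling argument (Pisier, 1981), its greedy form (Jones, 1992) and the resistance identity of Foster (1949). Durfee et al. (2019) use walks stopped at random terminals to approximate Schur complements. The new step here compares two observation rates (Lemma 2). The constants $2$ and $1+1/k$ in our results also occur in nearest-neighbor prediction from independent samples (Cover and Hart, 1967; Cover, 1968).

## 3 Problem Statement and Preliminaries

### 3.1 Problem statement

**Data model.** Let $V=\{1,\dots,N\}$ be the sensors. A *Laplacian field* is a centered Gaussian vector $X$ with covariance $\Sigma$ and precision

$$\Theta=\Sigma^{-1}=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top+\sum_i w_{i0}\,e_ie_i^\top\succ0,\qquad w\ge0. \tag{1}$$

We view $w$ as symmetric weights on $V\cup\{0\}$, where the *ground* $0$ has the known value $X_0=0$.

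The Gaussian prior of MoHL has this form. So does each snapshot of its noisy readings, because independent Gaussian noise adds pendant nodes and marginalization preserves (1) (Lemma 1). More generally, a Gaussian with nonnegative partial correlations takes the form (1) after dividing $X_i$ by $(\Sigma\mathbf 1)_i$. Theorems 1 and 3 are invariant under such rescaling and cover this larger class.

**Failure model.** The sensors are partitioned into known *units* of size at most $b$, such as detectors on one power supply. Each unit reports with probability $\pi\in(0,1]$, independently of the other units and of $X$. Let $O$ be the set of reporting sensors, $u(i)$ the unit of $i$, and $O_i:=O\setminus u(i)$. For $\pi<1$, the set $O_i$ has the law of $O$ given that $i$ is missing. The case $\pi=b=1$ describes a single missing sensor.

**Problem formulation.** For $i\notin B$, let $c_i(B):=1/\operatorname{Var}(X_i\mid X_B)$. Give each anchor $i$ a fixed set $\mathcal N_i$ of at most $k\ge1$ other sensors, so that its group has order at most $S=k+1$. The *deficit* of these groups is the average share of precision lost by imputing from the group alone:

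$$\Delta(\mathcal N):=\frac1N\sum_{i}\mathbb E\left[1-\frac{c_i(\mathcal N_i\cap O_i)}{c_i(O_i)}\right]. \tag{2}$$

**Problem 1 (Optimal interaction order).** Determine $\Delta^*(k,\pi,b):=\sup\min_{\mathcal N}\Delta(\mathcal N)$, where the supremum is over all $N$, all Laplacian fields and all partitions into units of size at most $b$.

### 3.2 Random walks and conditional precision

Write $\|Z\|^2:=\mathbb E Z^2$, with the expectation over $X$ only, and $R_{ij}:=\|X_i-X_j\|^2$. The random walk moves from $x$ to $y$ with probability $w_{xy}/\Theta_{xx}$ and is absorbed at $0$.

Let $p_{ij}(B)$ be the probability that the walk from $i$ first enters $B\cup\{0\}$ at $j$, with $p_{ij}(B)=0$ for $j$ outside this set. Let $\Gamma_i$ be the set of nodes it visits up to its first return to $i$ or its absorption. The following facts are standard (see Lyons and Peres, 2016, Chapter 2).

**Lemma 1 (Network reduction).**

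(a) For $U\subseteq V$, the matrix $\Theta^U:=(\Sigma_{UU})^{-1}$ has the form (1), with weights $w^U$. Each $w^U_{ij}$ is nonincreasing as $U$ grows.

(b) For $i\notin B$, we have $\mathbb E[X_i\mid X_B]=\sum_jp_{ij}(B)X_j$, and $w_{ij}^{B\cup\{i\}}=c_i(B)\,p_{ij}(B)$ for $j\in B\cup\{0\}$.

(c) $c_i(B)=\Theta_{ii}\Pr[\Gamma_i\cap(B\cup\{0\})\ne\emptyset]$.

(d) $\sum_{i\in U}\sum_{j\in U\cup\{0\}}w^U_{ij}R_{ij}\le2\operatorname{tr}(\Theta^U\Sigma_{UU})=2|U|$.

All proofs are in Appendix A.

## 4 Harmonic Groups

### 4.1 Growing groups from simulated failures

**Step 1: a sparser mask.** Let $O'$ be a mask with observation rate $q:=\pi/2$. Define a probability distribution on $V\cup\{0\}$ by

$$h_i(j):=\mathbb E\,p_{ij}(O'_i). \tag{3}$$

To sample from $h_i$, run the walk from $i$ and stop with probability $q$ whenever it first enters a new unit other than $u(i)$. The walk always stops at the ground.

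**Step 2: nested groups.** Draw $J_1,J_2,\dots$ independently from $h_i$, and put $\mathcal N_i^{(k)}:=\{J_1,\dots,J_k\}\setminus\{0\}$.

**Step 3: imputation.** Let $m_j$ count the occurrences of sensor $j$ among the first $k$ draws. Given the actual mask, set

$$\omega_0:=p_{i0}(O_i),\qquad \omega_j:=\frac{m_j\,p_{ij}(O_i)}{k\,h_i(j)},\qquad \widehat X_i:=\frac{\sum_{j\in V}\omega_jX_j}{\omega_0+\sum_{j\in V}\omega_j}, \tag{4}$$

with $0/0:=0$. This is an average of the reporting group members, shrunk toward zero.

### 4.2 The optimal interaction order

**Theorem 1 (Optimal order).** For all $k$, $b$ and $\pi$,

$$\frac1{55}\min\Big\{1,\frac{b}{\pi k}\Big\}\le\Delta^*(k,\pi,b)\le\frac{16\,b}{\pi k},\qquad\text{and}\qquad\Delta^*(k,1,1)=\frac1{k+1}.$$

Harmonic groups satisfy the bound $16b/(\pi k)$ in expectation over their draws. For every field, partition and $\pi$, each of the two upper bounds is also met by one deterministic nested family for all $k$ simultaneously.

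A small deficit $\varepsilon$ thus requires order $b/(\pi\varepsilon)$ in the worst case, up to a constant, however large the network is. Failing in units of size $b$ costs as much as dividing the observation rate by $b$.

The difficulty in the proof is that $p_{ij}(O_i)$ can far exceed its mean, when the sensors between $i$ and $j$ all fail. The benchmark $c_i(O_i)$ also varies with the mask. The next inequality controls both effects.

**Lemma 2 (Two-rate comparison).** Let $O'$ have any rate $0<q\le\pi/2$, and define $h_i$ by (3). For every sensor $j\notin u(i)$,

$$\mathbb E\big[c_i(O_i)\,p_{ij}(O_i)^2\big]\le\frac{\pi^2}{q^3}\,h_i(j)\;\mathbb E\big[c_i(O'_i)\,p_{ij}(O'_i)\big].$$

The left side governs the variance of (4). On the right, $h_i(j)$ cancels the sampling probability. The remaining expectation is that of an edge weight in a reduced network, which Foster's identity controls.

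**Corollary 1 (Unknown rate).** There is a random nested family, constructed without knowing $\pi$, whose expected deficit is at most $128\,\ell(\ell+1)\,b/(\pi k)$ for every $k$ and $\pi$, where $\ell=\lceil\log_2(2/\pi)\rceil$.

**Role of the assumptions.** The average over anchors is necessary, since no small group serves the center of a large star. The sign condition in (1) cannot be dropped either. For $\Theta=I+\lambda\mathbf 1\mathbf 1^\top$, conditioning on all other sensors leaves variance $1/(1+\lambda)$, while omitting just one leaves at least $1/2$.

### 4.3 Learning the groups from pairwise evidence

Suppose we observe independent snapshots of a Laplacian field through an arbitrary fixed mask. For distinct $i,j\in V\cup\{0\}$, let $\widehat R_{ij}$ be the mean of $(X_i-X_j)^2$ over the snapshots in which both are observed. The ground counts as always observed. Following Pavez (2022), let $\widehat\Theta$ minimize the convex objective

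$$\sum_{\{i,j\}\subseteq V\cup\{0\}}w_{ij}\widehat R_{ij}-\log\det\Theta(w),\qquad w\ge0, \tag{5}$$

where $\Theta(w)$ is the matrix in (1). Run Steps 1–3 on $\widehat\Theta$.

**Theorem 2 (Pairwise evidence suffices).** Suppose every pair is observed together at least $8k^2\log(2N^2/\eta)$ times. With probability at least $1-\eta$ over the training data, the learned imputer satisfies

$$\frac1N\sum_i\mathbb E\left[1-\frac{\operatorname{Var}(X_i\mid X_{O_i})}{\|X_i-\widehat X_i\|^2}\right]\le\frac{50\,b}{\pi k}.$$

Here $X$ is a fresh snapshot, and $\mathbb E$ averages over its mask and the group draws.

The benchmark knows the true model and uses every reporting sensor. The learner never needs to see three sensors at the same time.

## 5 Limits of Correlation Ranking

Let $\mathcal N_i^{\rm cor}$ consist of the $k$ sensors most correlated with $X_i$. These are the groups of Wu et al. (2026), computed from population correlations and without a threshold.

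**Theorem 3 (Correlation groups).** Let $b=1$ and $k\ge1$.

(i) Every Laplacian field satisfies $\Delta(\mathcal N^{\rm cor})\le\frac12+(1-\pi)^k$.

(ii) For $\pi=1$ and every $\varepsilon>0$, some field has $\Delta(\mathcal N^{\rm cor})\ge\frac12-\varepsilon$.

(iii) For every $\pi$, some field has $\Delta(\mathcal N^{\rm cor})\ge\frac1{22}$.

The fields in (ii) and (iii) have precision $L+\mu I$ for a graph Laplacian $L$, and all their correlations can be made arbitrarily close to one. Both lower bounds persist if each anchor may use every sensor with which it shares any group.

With a single missing sensor, the worst-case share of precision retained is therefore known exactly:

| Order | 2 | 3 | 4 | 6 | $S$ |
|---|---|---|---|---|---|
| Correlation groups | 1/2 | 1/2 | 1/2 | 1/2 | $1/2$ |
| Best groups | 1/2 | 2/3 | 3/4 | 5/6 | $1-1/S$ |

**Why correlation fails.** In the examples, a vanishing fraction of the sensors measure only the network-wide level. Each of the other anchors is more correlated with these sensors than with its informative neighbors, so its group fills with copies of one signal. Neither a correlation threshold nor overlap between groups removes the problem.

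## 6 Conclusion

Every Laplacian field admits small fixed groups that retain almost all of the optimal precision on average under random failures. The order needed in the worst case is set by the observation rate and the size of the failing units. Pairwise evidence suffices to find these groups, although ranking by correlation does not.

The positive results use the weights (4). They give no guarantee for the global MoHL solve with one shared weight per order. The negative results are worst-case statements and do not contradict its reported performance on traffic data. Open questions include removing the logarithms from Corollary 1, finding the exact constant for $\pi<1$, and extending Theorem 2 to dependent snapshots.

## Appendix A: Proofs

### A.1 Network reduction and residuals

**Proof of Lemma 1.** With $F=V\setminus U$, expand $\Theta_{FF}^{-1}$ as a Neumann series in $\Theta^U=\Theta_{UU}-\Theta_{UF}\Theta_{FF}^{-1}\Theta_{FU}$. This shows that $\Theta^U$ has the form (1) with

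$$w^U_{ij}=\Theta_{ii}\Pr\big[\text{the first visit of the walk from $i$ to $U\cup\{0\}$ after time $0$ is at $j$}\big],\qquad j\ne i.$$

The event shrinks as $U$ grows, which gives (a).

For $U=B\cup\{i\}$ we have $c_i(B)=\Theta^U_{ii}=\sum_{j\ne i}w^U_{ij}$, which gives (c). The regression coefficients are $w^U_{ij}/c_i(B)$. They equal $p_{ij}(B)$ because the walk starts afresh at each return to $i$, which gives (b).

Finally, $\operatorname{tr}(\Theta^U\Sigma_{UU})$ is the sum of $w^U_{ij}R_{ij}$ over unordered pairs, and (d) counts each pair at most twice. ∎

**Lemma 3 (Residual approximation).** Let $i\notin B$ and $Z^*:=X_i-\mathbb E[X_i\mid X_B]$. For weights $\omega\ge0$ on $B\cup\{0\}$, put $Z:=\sum_j\omega_j(X_i-X_j)$ and $\widehat X_i:=\sum_j\omega_jX_j/\sum_j\omega_j$. For every real $t$,

$$1-\frac{\|Z^*\|^2}{\|X_i-\widehat X_i\|^2}\le c_i(B)\,\|tZ-Z^*\|^2 .$$

*Proof.* The variable $Z$ is a multiple of $W:=X_i-\widehat X_i$, including when $\omega=0$. Since $Z^*$ is orthogonal to $X_B$, we have $\langle W,Z^*\rangle=\|Z^*\|^2=1/c_i(B)$. Hence $\min_s\|sW-Z^*\|^2=\|Z^*\|^2(1-\|Z^*\|^2/\|W\|^2)$. ∎

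### A.2 Proof of Lemma 2

Write $\Pr_r$ and $\mathbb E_r$ for a mask of rate $r$. Write $c$ and $p$ for $c_i$ and $p_{ij}$ evaluated on its reporting sensors outside $u(i)$.

*Step 1: a sum over walks.* Let $\gamma$ range over the finite walks from $i$ that end at $j$ and visit $u(j)$ only at their last step. Let $P(\gamma)$ be the product of the transition probabilities along $\gamma$. Let $n(\gamma)$ be the number of units other than $u(i)$ and $u(j)$ that $\gamma$ visits, and let $E_\gamma$ be the event that these units all fail while $u(j)$ reports. Then

$$p=\sum_\gamma P(\gamma)\mathbf 1_{E_\gamma},\qquad \Pr_r(E_\gamma)=r(1-r)^{n(\gamma)},\qquad h_i(j)=\sum_\gamma P(\gamma)\Pr_q(E_\gamma).$$

By Cauchy–Schwarz, $p^2\le h_i(j)\sum_\gamma P(\gamma)\mathbf 1_{E_\gamma}/\Pr_q(E_\gamma)$. Omitting events of probability zero, we obtain

$$\mathbb E_\pi[cp^2]\le h_i(j)\sum_\gamma P(\gamma)\,\frac{\Pr_\pi(E_\gamma)}{\Pr_q(E_\gamma)}\,\mathbb E_\pi[c\mid E_\gamma]. \tag{6}$$

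*Step 2: the likelihood ratio.* Since $1-\pi\le(1-q)^2$,

$$\frac{\Pr_\pi(E_\gamma)}{\Pr_q(E_\gamma)}\le\frac\pi q(1-q)^{n(\gamma)}=\frac{\pi}{q^2}\Pr_q(E_\gamma).$$

*Step 3: the conditional precision.* Apply Lemma 1(c) with $\Gamma_i$ independent of the mask, and condition on $\Gamma_i$ and $E_\gamma$. If $\Gamma_i$ meets $u(j)\cup\{0\}$, the event in Lemma 1(c) is certain. Otherwise it has probability $1-(1-r)^m$, where $m$ counts the units met by $\Gamma_i$ but not by $\gamma$.

In both cases the probability is a nonnegative concave function of $r\in[0,1]$, so its ratio to $r$ is nonincreasing. Averaging over $\Gamma_i$ gives

$$\mathbb E_\pi[c\mid E_\gamma]\le\frac\pi q\,\mathbb E_q[c\mid E_\gamma].$$

*Step 4: resummation.* By Steps 2 and 3, the sum in (6) is at most

$$\frac{\pi^2}{q^3}\sum_\gamma P(\gamma)\,\mathbb E_q[c\mathbf 1_{E_\gamma}]=\frac{\pi^2}{q^3}\,\mathbb E_q[cp].\qquad∎$$

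### A.3 Foster's identity under unit failures

For use in Theorem 2, the next lemma allows the network and the covariance to be unrelated.

**Lemma 4.** Define $c_i$, $p_{ij}$ and $\Theta^U$ from a matrix $\Theta$ of the form (1), and define $R_{ij}$ from any covariance $\Sigma$. Let $O'$ have rate $q$. There is a random set $U\subseteq V$ with $\mathbb E|U|=qN/b$ such that

$$\sum_{i,j\in V}R_{ij}\,\mathbb E\big[c_i(O'_i)p_{ij}(O'_i)\big]\le\frac{2b^2}{q}\,\mathbb E\operatorname{tr}(\Theta^U\Sigma_{UU}).$$

If $\Sigma=\Theta^{-1}$, the right side equals $2bN$.

*Proof.* Independently from each reporting unit of $O'$, place at most one sensor in $U$, choosing each of its sensors with probability $1/b$.

Only pairs in different units contribute to the left side. For such a pair, let $Q:=O'\setminus(u(i)\cup u(j))$. By Lemma 1(b) and then 1(a),

$$\mathbb E\big[c_i(O'_i)p_{ij}(O'_i)\big]=q\,\mathbb E\,w_{ij}^{Q\cup u(j)\cup\{i\}}\le q\,\mathbb E\,w_{ij}^{(U\cap Q)\cup\{i,j\}}=\frac{b^2}{q}\,\mathbb E\big[\mathbf 1_{\{i,j\in U\}}w^U_{ij}\big].$$

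The last equality holds because the event $\{i,j\in U\}$ has probability $(q/b)^2$ and is independent of $U\cap Q$. Multiply by $R_{ij}$ and sum. The inequality in Lemma 1(d) holds for any covariance and completes the proof. ∎

### A.4 Proof of Theorem 1 and Corollary 1

*Step 1: the random upper bound.* Fix $i$ and the mask. Put

$$\psi(j):=\frac{p_{ij}(O_i)}{h_i(j)}(X_i-X_j)\quad(j\in V),\qquad\psi(0):=0.$$

Every mask has positive probability at rate $q$, so $h_i(j)=0$ implies $p_{ij}(O_i)=0$. For the weights (4), the variable in Lemma 3 is $Z=\omega_0X_i+\frac1k\sum_{l\le k}\psi(J_l)$. Its mean over the draws is $Z^*$ by Lemma 1(b). Independence of the draws gives

$$\mathbb E\big[c_i(O_i)\|Z-Z^*\|^2\big]\le\frac{\tau_i}{k},\qquad \tau_i:=\sum_{j\in V}\frac{R_{ij}}{h_i(j)}\,\mathbb E\big[c_i(O_i)p_{ij}(O_i)^2\big]. \tag{7}$$

By Lemmas 2 and 4,

$$\frac1N\sum_i\tau_i\le\frac{2b\pi^2}{q^3}=\frac{16b}{\pi}. \tag{8}$$

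The best predictor from $\mathcal N_i^{(k)}\cap O_i$ is at least as accurate as (4). Lemma 3 with $t=1$ therefore bounds the expected deficit by $16b/(\pi k)$.

*Step 2: one family for all orders.* Give mask-dependent variables the Hilbert norm $\|W\|_*^2:=\mathbb E[c_i(O_i)\|W\|^2]$. Let $\xi(j):=\psi(j)-\sum_{j'}h_i(j')\psi(j')$. For $J\sim h_i$ and any fixed $W$,

$$\mathbb E_J\|W+\xi(J)\|_*^2\le\|W\|_*^2+\tau_i.$$

We can thus choose $J_1,J_2,\dots$ successively so that $\|\sum_{l\le k}\xi(J_l)\|_*^2\le k\tau_i$ for every $k$. This deterministic sequence satisfies (7) for every $k$.

*Step 3: the exact upper bound for $\pi=b=1$.* Take $B=V\setminus\{i\}$ and $h_i(j)=w_{ij}/\Theta_{ii}$. Use $\psi(j)=X_i-X_j$ for all $j$, including the ground. Then $\psi(J)$ has mean $Z^*$, and $\mathbb E_J\|\xi(J)\|_*^2=a_i-1$, where $a_i:=\sum_{j\in V\cup\{0\}}w_{ij}R_{ij}$.

Choose the $J_l$ as in Step 2, and let $Z=X_i-\frac1k\sum_{l\le k}X_{J_l}$. The difference $Z-Z^*$ is a linear function of $X_B$, so it is orthogonal to $Z^*$. Hence

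$$\frac{c_i(B)}{c_i(\mathcal N_i^{(k)})}\le c_i(B)\|Z\|^2\le1+\frac{a_i-1}{k}.$$

The $a_i$ average to at most $2$ by Lemma 1(d). Jensen's inequality for $x\mapsto1/x$ gives $\Delta\le1/(k+1)$.

*Step 4: the exact lower bound.* Take one hyperedge containing all sensors, so that $\Theta=(1+\mu)I-\mathbf 1\mathbf 1^\top/N$. As $\mu\to0$, we have $c_i(B)\to|B|/(|B|+1)$. Every choice of groups then has limiting deficit at least $1-\frac{k}{k+1}\cdot\frac N{N-1}$. Let $N\to\infty$.

*Step 5: the general lower bound.* Let $m:=\lfloor1/\pi\rfloor$. Since $1/(m+1)<\pi\le1/m$,

$$m\ge\frac1{2\pi},\qquad(1-\pi)^{m-1}\ge\frac1e,\qquad(1-\pi)^m\le\frac12. \tag{9}$$

Take $m$ *core* units of $b$ sensors each, and $n:=\max(2k,m)$ *leaves*, each its own unit. Core sensors read $\nu+\delta\varepsilon_j$ and leaves read $\nu+\varepsilon_j$. Here $\nu$ is centered Gaussian with variance $1/\kappa$, and the $\varepsilon_j$ are standard Gaussians, all independent. This is a marginal of a star network, hence a Laplacian field.

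For a core anchor $i$ and a set $B$ of leaves,

$$\operatorname{Var}(X_i\mid X_B)=\delta^2+\frac1{\kappa+|B|}.$$

By (9), with probability at least $1/(2e)$ no other core unit reports and some leaf does. On this event, as $\delta,\kappa\to0$, the ratio in (2) tends to the fraction of reporting leaves that lie in $\mathcal N_i$. By symmetry among the leaves, its conditional mean is at most $k/n\le1/2$.

Each core anchor therefore loses at least $1/(4e)$ in the limit, for each of the finitely many choices of groups. The fraction of core anchors is

$$\frac{mb}{mb+n}\ge\min\Big\{\frac12,\ \frac1{1+4\pi k/b}\Big\}\ge\frac15\min\Big\{1,\frac b{\pi k}\Big\}.$$

Since $20e<55$, Theorem 1 follows. ∎

**Proof of Corollary 1.** Sample from the mixture that gives weight $1/(l(l+1))$ to the distribution (3) at rate $2^{-l}$, for $l\ge1$. The rate $q=2^{-\ell}$ lies in $(\pi/4,\pi/2]$. Keep only this component in the denominator of (7). Lemmas 2 and 4 then bound the average of the $\tau_i$ by $\ell(\ell+1)\,2b\pi^2/q^3\le128\,\ell(\ell+1)\,b/\pi$. ∎

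### A.5 Proof of Theorem 2

We may assume $b/(\pi k)<1/50$, since otherwise the claim is trivial. Hats on $c$, $p$ and $h$ refer to the network $\widehat\Theta$.

*Step 1: the fitted model.* This step follows Pavez (2022). Each $\widehat R_{ij}/R_{ij}$ is a normalized chi-square variable, and $\Pr[|\chi_n^2/n-1|\ge\epsilon]\le2e^{-n\epsilon^2/8}$ for $0<\epsilon<1$ (Wainwright, 2019, Example 2.11). By a union bound, with probability at least $1-\eta$ all these ratios lie within $1/k$ of one. We work on this event.

The minimum in (5) exists, because the first term grows linearly in $w$ and $\log\det\Theta(w)$ at most logarithmically. Put $e_0:=0$. At the minimum,

$$(e_i-e_j)^\top\widehat\Theta^{-1}(e_i-e_j)\le\widehat R_{ij},$$

with equality when $\widehat w_{ij}>0$. Thus $\sum_{\{i,j\}}\widehat w_{ij}\widehat R_{ij}=N$, and

$$\operatorname{tr}(\widehat\Theta\Sigma)\le\frac N{1-1/k},\qquad \operatorname{tr}(\Theta\widehat\Theta^{-1})\le\sum_{\{i,j\}}w_{ij}\widehat R_{ij}\le\Big(1+\frac1k\Big)N.$$

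For $U\subseteq V$, define

$$M_U:=(\Theta^U)^{-1/2}\,\widehat\Theta^U\,(\Theta^U)^{-1/2},\qquad D_U:=\operatorname{tr}(M_U+M_U^{-1}-2I).$$

The number $D_U$ is twice the sum of the two Kullback–Leibler divergences between the true and fitted marginals on $U$. Data processing gives

$$D_U\le D_V\le\frac{3N}k,\qquad\text{and hence}\qquad\operatorname{tr}M_U\le2|U|+\frac{3N}k. \tag{10}$$

*Step 2: variance and bias.* Write $c=c_i(O_i)$ and $\hat c=\hat c_i(O_i)$. The mean of $Z$ over the draws is now $\widehat Z:=X_i-\sum_j\hat p_{ij}(O_i)X_j$. Lemma 3 with $t=\sqrt{\hat c/c}$ bounds the expected loss of anchor $i$ by

$$\mathbb E\big[\hat c\,\|Z-\widehat Z\|^2\big]+\mathbb E\,\beta_i,\qquad\beta_i:=\|\sqrt{\hat c}\,\widehat Z-\sqrt c\,Z^*\|^2.$$

Bound the first term as in (7), applying Lemmas 2 and 4 to the network $\widehat\Theta$ and the true covariance $\Sigma$. By (10), its average over $i$ is at most

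$$\frac1{kN}\cdot\frac8\pi\cdot\frac{2b^2}q\Big(\frac{2qN}b+\frac{3N}k\Big)=\frac{16b}{\pi k}\Big(2+\frac{6b}{\pi k}\Big)\le\frac{34b}{\pi k}. \tag{11}$$

*Step 3: the bias in whitened coordinates.* Fix the mask $O=U$ and consider anchors $i\in U$. In Steps 3 and 4, write $\Theta,\widehat\Theta,M,X$ for $\Theta^U,\widehat\Theta^U,M_U,X_U$.

With $u=u(i)$, let $f_i:=\sqrt c\,(\Theta_{uu})^{-1}e_i$ and $\hat f_i:=\sqrt{\hat c}\,(\widehat\Theta_{uu})^{-1}e_i$, extended by zero outside $u$. Gaussian conditioning on $U\setminus u$ gives $1/c=((\Theta_{uu})^{-1})_{ii}$ and $\sqrt c\,Z^*=f_i^\top\Theta X$. The same formulas hold with hats. Therefore

$$y_i:=\Theta^{1/2}f_i,\qquad\hat y_i:=M^{1/2}\Theta^{1/2}\hat f_i$$

are Euclidean unit vectors, and

$$\beta_i=|M^{1/2}\hat y_i-y_i|^2,\qquad y_i^\top M^{-1/2}\hat y_i=\sqrt{c/\hat c},\qquad y_i^\top M^{1/2}\hat y_i=\sqrt{\hat c/c}. \tag{12}$$

Applying $(x_i-x_j)^2\le2x_i^2+2x_j^2$ to edges between units gives $x^\top\Theta x\le2\sum_ux_u^\top\Theta_{uu}x_u$. For any scalars $s_i$, it follows that

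$$\Big|\sum_is_iy_i\Big|^2\le2\sum_u\Big(\sum_{i\in u}|s_i|\Big)^2\le2b\sum_is_i^2.$$

The same argument applies to $\widehat\Theta$, so

$$\sum_iy_iy_i^\top\preceq2bI,\qquad\sum_i\hat y_i\hat y_i^\top\preceq2bI. \tag{13}$$

*Step 4: summing the bias.* Let $K:=M^{1/2}+M^{-1/2}-2I\succeq0$. The last two quantities in (12) sum to at least $2$, so

$$|y_i-\hat y_i|^2=2-2y_i^\top\hat y_i\le y_i^\top K\hat y_i\le\tfrac12\big(y_i^\top Ky_i+\hat y_i^\top K\hat y_i\big).$$

Also,

$$M+M^{-1}-2I=K(K+4I)=(M^{1/2}-I)^2(I+M^{-1/2})^2,$$

which gives $\operatorname{tr}K\le D_U/4$ and $\operatorname{tr}\big[(M^{1/2}-I)^2\big]\le D_U$. By (13),

$$\sum_{i\in U}|y_i-\hat y_i|^2\le\frac{bD_U}2,\qquad\sum_{i\in U}|(M^{1/2}-I)\hat y_i|^2\le2bD_U.$$

Minkowski's inequality yields $\sum_{i\in U}\beta_i\le\frac92bD_U$.

The quantity $\beta_i$ depends only on $O_i$, which is independent of the event $i\in O$. Hence, by (10),

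$$\frac1N\sum_i\mathbb E\,\beta_i=\frac1{\pi N}\,\mathbb E\sum_{i\in O}\beta_i\le\frac{27b}{2\pi k}.$$

Adding (11) proves the theorem. ∎

### A.6 Proof of Theorem 3

*Step 1: the upper bound.* Assume $k<N-1$, since otherwise the deficit is zero. Let

$$v_i:=\min_{j\in O_i\cup\{0\}}\operatorname{Var}(X_i\mid X_j).$$

Then $v_i\le R_{ij}$ for each such $j$, so Lemma 1(b) gives $c_i(O_i)v_i\le\sum_jw_{ij}^{O_i\cup\{i\}}R_{ij}$. By independence and Lemma 1(d),

$$\sum_i\mathbb E[c_i(O_i)v_i]=\frac1\pi\,\mathbb E\sum_{i\in O}c_i(O_i)v_i\le\frac2\pi\,\mathbb E|O|=2N.$$

By Jensen's inequality, the numbers $1/(c_i(O_i)v_i)\in(0,1]$ have mean at least $1/2$ over anchors and masks.

All correlations are nonnegative, because $\Theta^{-1}$ is a Neumann series of nonnegative matrices. The most correlated reporting sensor therefore attains $v_i$. It belongs to $\mathcal N_i^{\rm cor}$ unless all $k$ members fail, which has probability $(1-\pi)^k$. This proves (i).

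*Step 2: a network with a redundant hub.* Let $Y$ be a Laplacian field whose covariance $G$ satisfies

$$G_{xy}<\tfrac12G_{yy}\qquad\text{for all }x\ne y. \tag{14}$$

Take $r$ copies of its network and merge their grounds into one ordinary node, the *hub*. Replace the hub by $H\ge k+1$ twin sensors and every other node by $m$ twin sensors. Attach the old edges to one twin of each class, and join all twins within a class by edges of weight $\alpha$. Let $L$ be the resulting Laplacian, and set $\Theta=L+\mu I$.

As $\mu\to0$, we have $\Sigma=\mathbf 1\mathbf 1^\top/(\mu N)+L^++O(\mu)$, where $L^+$ is the pseudoinverse. Hence

$$1-\operatorname{Corr}(X_i,X_j)=\frac{\mu N}2\Big((e_i-e_j)^\top L^+(e_i-e_j)+o(1)\Big).$$

All correlations tend to one, and a strictly smaller effective resistance gives a strictly larger correlation.

As $\alpha\to\infty$, the resistance from a twin of a non-hub node $x$ tends to:

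- $0$, for another twin of $x$;
- $G_{xx}$, for a hub sensor;
- $G_{xx}+G_{yy}-2G_{xy}$, for a twin of another node $y$, where $G_{xy}=0$ across copies.

By (14), the last value exceeds $G_{xx}$. For large $\alpha$ and then small $\mu$, each non-hub sensor thus ranks its own twins first and the hub next. Hub sensors rank the hub first. Since $H\ge k+1$, a non-hub sensor shares groups only with its own twins and with hub sensors.

Let $i$ be a twin of $x$, and suppose that $O_i$ contains a hub sensor but no twin of $x$. Use the variational formula

$$c_i(B)=\min\{z^\top\Theta z:\ z_i=1,\ z_B=0\}.$$

In the limit, $z$ is forced to be constant on twin classes. The precision available from all reporting sensors that share a group with $i$ is at most $c_i(\text{hub})$, which tends to $1/G_{xx}$. The full precision $c_i(O_i)$ tends to $1/\operatorname{Var}(Y_x\mid Y_F)$, where $F$ is the set of nodes in the same copy with a reporting twin. The limiting loss of $i$ is therefore at least

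$$1-\frac{\operatorname{Var}(Y_x\mid Y_F)}{G_{xx}}. \tag{15}$$

Taking $r$ large makes the fraction of hub anchors negligible.

*Step 3: part (ii).* Take $m=1$. Let $Y$ have precision $(3+g)I-A$, where $g>0$ and $A$ is the adjacency matrix of a 3-regular graph. Such graphs exist with arbitrarily large girth (Erdős and Sachs, 1963).

The series $G=\sum_{t\ge0}A^t/(3+g)^{t+1}$ converges geometrically, uniformly over these graphs. As the girth grows, its entries therefore approach those on the 3-regular tree, uniformly in $x$ and $y$:

$$G_{xy}=\frac{\lambda^{\operatorname{dist}(x,y)}}{3+g-3\lambda}+o(1),\qquad 2\lambda^2-(3+g)\lambda+1=0,\quad0<\lambda<\tfrac12.$$

The tree formula is verified by substitution into $((3+g)I-A)G=I$, whose bounded solution is unique. Since $\lambda<1/2$, condition (14) holds at large girth.

For $\pi=1$ we have $\operatorname{Var}(Y_x\mid Y_F)=1/(3+g)$, so (15) tends to $3\lambda/(3+g)$. As $g\to0$, we have $\lambda\to1/2$, and the loss tends to $1/2$.

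*Step 4: part (iii).* Take $m=\lfloor1/\pi\rfloor$. Let $Y$ have two nodes and precision

$$\begin{pmatrix}1+g&-1\\-1&1+g\end{pmatrix},\qquad g>1.$$

The two variances are equal and the correlation is $1/(1+g)<1/2$, so (14) holds.

Consider the event that no other twin of $i$ reports, some twin of the other node reports, and some hub sensor reports. By (9), it has probability at least $(1-(1-\pi)^H)/(2e)$. On this event, (15) equals $(1+g)^{-2}$. Taking $g$ close to $1$, then $H$ large and then $r$ large, gives a lower bound on the deficit arbitrarily close to $1/(8e)>1/22$. ∎
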